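# Learning Chaotic Dynamical Systems from Noisy Measurements at Polynomial Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a deterministic dynamical system, and its Koopman operator, from one trajectory whose states are corrupted by measurement noise. Under Gaussian noise, nonparametric regression with noisy inputs converges only logarithmically, and the states of a chaotic system cannot be denoised. We prove that uniformly hyperbolic systems can nevertheless be learned at a polynomial rate, at every noise level and along every orbit, by a deconvolution estimator with no tuning parameters. For $C^s$ expanding and Anosov maps in equilibrium we obtain the rate $n^{-s/(2s+C\log(2+\sigma))}$, where $\sigma$ is the noise level. This approaches $n^{-1/2}$ as $s$ grows. Lower bounds show that the term $\log\sigma$ is unavoidable in general, and that independent snapshots of the same maps allow only logarithmic rates. The main tool is an expansion of every Hölder observable into polynomials of the trajectory whose degree in each state stays bounded.

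## 1 Introduction

Models of fluid flows, climate and physiological rhythms are increasingly inferred from recorded time series. A widely used approach is to estimate the Koopman operator, which advances observables of the system by one time step. Kostic et al. [1] formulated this task as risk minimization in a reproducing kernel Hilbert space (RKHS). They proved learning bounds for independent pairs of consecutive states and transferred them to mixing trajectories. Later work has added spectral rates, estimators using several lags, and further single-trajectory guarantees [2–4].

This theory takes the states to be observed exactly. Measurement noise biases dynamic mode decomposition, and corrections are available for linear dynamics or invariant dictionaries [5, 6]. For a general nonlinear map there are two obstacles. First, regression with Gaussian errors in the inputs has logarithmic minimax rates [7], and so does the recovery of a manifold from Gaussian-blurred samples [8]. Second, the trajectory cannot be cleaned beforehand. Lalley and Nobel [9, 10] showed that hyperbolic orbits can be recovered under small bounded noise, but not under Gaussian noise, even if the map is known. Consistency has been established for maximum likelihood [11] and for forecasting from noisy inputs [12]. We are not aware of any polynomial rate for learning a nonparametric class of chaotic maps under Gaussian measurement noise.

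We show that such rates hold, and that chaos is what makes them possible. The mechanism is visible for the doubling map $x_{t+1}=x_t^2$ on the unit circle of $\mathbb C$. Removing noise from a high power $x_0^N$ is very costly. However, if $N=\sum_j b_j2^j$ in binary, then along every orbit
$$x_0^N=x_0^{b_0}x_1^{b_1}x_2^{b_2}\cdots .$$
The right side has $O(\log N)$ linear factors, each measured with independent noise. It therefore has an unbiased estimator whose variance is polynomial in $N$. This identity is special to the doubling map. Our main step is to show that its conclusion holds for every exponentially expansive system, and can be used without knowing the system.

**Contributions.** **1)** We expand Hölder observables into polynomials of bounded degree in each state (Theorem 1). **2)** We deduce that deconvolution of chaotic trajectories is Hölder stable (Theorem 2). **3)** We prove polynomial learning bounds along every orbit, and nearly parametric bounds for smooth systems (Theorems 3 and 4). **4)** We prove lower bounds, including an exponential gap between the sample complexities of trajectories and snapshots (Theorem 5).

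**Notation.** Let $K=[-1,1]^d$ with the maximum norm $|\cdot|$, and let $T$ be the shift on $K^{\mathbb Z}$. For sequences and $\rho>1$, put
$$|x|_m=\max_{|j|\le m}|x_j|,\qquad d_\rho(x,x')=\sum_{j}\rho^{-|j|}|x_j-x'_j| .$$
We write $\|g\|_{\rm Lip}=\|g\|_\infty+{\rm Lip}(g)$. For laws $\nu,\mu$ on $K^{\mathbb Z}$, $W_\ell(\nu,\mu)$ is the 1-Wasserstein distance between their marginals on $(x_0,\dots,x_\ell)$. Positive constants $c,C,C'$ may change from line to line.

## 2 Background on Koopman Operators and Expansive Systems

Let $F$ map a compact set $\Lambda\subset K$ onto itself. Its Koopman operator is $A_Ff=f\circ F$. We describe the system by its set of orbits
$$\Omega=\{x\in\Lambda^{\mathbb Z}:x_{j+1}=F(x_j)\text{ for all }j\}.$$
The only property of chaos that we need at first is that distinct orbits separate exponentially fast.

**Definition 1.** A nonempty closed set $\Omega=T\Omega\subset K^{\mathbb Z}$ is *expansive* with constants $r,\theta\in(0,1)$ and $B$ if, for all $z,z'\in\Omega$ and $m\ge0$,
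$$|z-z'|_m\le r\quad\Longrightarrow\quad|z_0-z_0'|\le B\theta^m .$$

**Example 1.** The orbits of an expanding map are expansive, and so are those of any uniformly hyperbolic set of a diffeomorphism [16, 18]. This covers Anosov maps, horseshoes and Axiom A attractors.

**Remark 1 (Partial observations).** Suppose only a Lipschitz function of the state is recorded, and some delay map of this function is bi-Lipschitz on $\Lambda$, as in Takens' theorem [20]. If $\Omega$ is expansive, so is the set of recorded sequences. Theorems 1–3 then apply to that set.

## 3 Statistical Learning Framework

**Learning from Noisy States.** For an unknown orbit $x\in\Omega$ we observe
$$y_t=x_t+\sigma\xi_t,\qquad t=1,\dots,n. \tag{1}$$
The $\xi_t$ are i.i.d. with all moments finite, for example standard Gaussian. Their law and $\sigma\ge 0$ are known. When $x$ is random it is independent of the noise.

Let $\phi$ be a Lipschitz feature map of an RKHS $\mathcal H$, with $\|\phi\|\le1$. Following [1], the risk of an operator $G$ on $\mathcal H$ under a law $\nu$ is
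$$\mathcal R_\nu(G)=\int\|\phi(x_1)-G^*\phi(x_0)\|^2\,d\nu .$$
The empirical risk of the unobserved clean data corresponds to $\mu_n=\frac1n\sum_{t=1}^n\delta_{T^tx}$. Since the integrand is Lipschitz,
$$\sup_{\|G\|\le\gamma}|\mathcal R_\nu(G)-\mathcal R_{\mu_n}(G)|\le2\,{\rm Lip}(\phi)(1+\gamma)^2\,W_1(\nu,\mu_n). \tag{2}$$
It is therefore enough to estimate $\mu_n$ in Wasserstein distance.

**Observables as Polynomials of the Trajectory.** Let $\mathcal P_{k,D}$ be the space of polynomials in $x_{-k},\dots,x_k$ of degree at most $D$ in each scalar variable. A *series of degree $D$* is a sum $P=\sum_{k\ge0}P_k$ with $P_k\in\mathcal P_{k,D}$. We set
$$\|P\|_\rho=\sum_k\rho^k\sup_{K^{\mathbb Z}}|P_k|,\qquad P^{(k)}=P_0+\dots+P_k .$$
The definition and Markov's inequality for derivatives of polynomials give
$$\|P-P^{(k)}\|_\infty\le\rho^{-k}\|P\|_\rho,\qquad |P(x)-P(x')|\le dD^2\|P\|_\rho\,d_\rho(x,x'). \tag{3}$$
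Also $\|PQ\|_\rho\le\|P\|_\rho\|Q\|_\rho$.

From now on $\rho=\theta^{-1/6}$. For $f:\Omega\to\mathbb R$, let $V_{-1}(f)=\sup|f|$ and
$$V_m(f)=\sup\{|f(z)-f(z')|:z,z'\in\Omega,\ |z-z'|_m\le r\},\qquad[f]=\sum_{m\ge0}\rho^{5m}V_{m-1}(f).$$
If $f(z)=g(z_0)$, expansivity gives $[f]\le C\|g\|_{\rm Lip}$. Hölder observables are covered by taking $\theta$ closer to one.

**Theorem 1.** *Let $\Omega$ be expansive. There are $D,C$, depending only on $d,r,B,\theta$, such that every $f$ with $[f]<\infty$ agrees on $\Omega$ with a series $P_f$ of degree $D$ satisfying $\|P_f\|_\rho\le C[f]$.*

Approximating a Lipschitz function of one state to accuracy $\varepsilon$ requires degree of order $1/\varepsilon$. By Theorem 1, a fixed degree suffices if we use $O(\log(1/\varepsilon))$ consecutive states.

**Stability of Deconvolution.** The series $P_f$ depends on the unknown set $\Omega$, and it represents $f$ only there. The next result removes both difficulties. Define
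$$\Delta_{k,D}(\nu,\mu)=\sup\Big\{\Big|\int Q\,d(\nu-\mu)\Big|:Q\in\mathcal P_{k,D},\ \|Q\|_\infty\le1\Big\}.$$

**Theorem 2.** *Let $\Omega$ be expansive and $\ell\ge1$. There are $D,c,C$, depending only on $d,r,B,\theta,\ell$, such that for every law $\mu$ on $\Omega$, every law $\nu$ on $K^{\mathbb Z}$ and every $k\ge0$,*
$$W_\ell(\nu,\mu)\le Ce^{-ck}+Ce^{Ck}\,\Delta_{3k,D}(\nu,\mu)^{1/2}.$$

Nothing is assumed about $\nu$, so any law that fits the moments is a good estimate.

## 4 Empirical Risk Minimization

**Embedding Trajectories.** For $a\in\mathbb N^d$ there is a unique polynomial $h_a$ with $\mathbb E\,h_a(u+\sigma\xi)=u^a$, because averaging over the noise acts unitriangularly on polynomials. For Gaussian noise it is a Hermite polynomial. Put $v_a=\sup_{u\in K}\mathbb E\,h_a(u+\sigma\xi)^2\ge1$.

Let $\alpha=(\alpha_j)_{j\in\mathbb Z}$ range over finitely supported sequences in $\mathbb N^d$. Write $|\alpha|$ for the total degree, and let $k=k(\alpha)\ge0$ be the least integer such that $\alpha$ is supported in $[-k,k]$. Define
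$$m_\alpha(\nu)=\int\prod_jx_j^{\alpha_j}\,d\nu,\qquad\widehat m_\alpha=\frac1n\sum_{t=k+1}^{n-k}\prod_jh_{\alpha_j}(y_{t+j}),\qquad w_\alpha=\frac{8^{-k}\,2^{-d(2k+1)-|\alpha|}}{\prod_jv_{\alpha_j}} .$$
With the norm $\|m\|^2=\sum_\alpha w_\alpha m_\alpha^2$, the map $\nu\mapsto m(\nu)$ is a kernel mean embedding of laws on trajectories.

**Proposition 1.** *For every $x\in K^{\mathbb Z}$ we have $\mathbb E\|\widehat m-m(\mu_n)\|^2\le3/n$. Moreover,*
$$\Delta_{k,D}(\nu,\mu)\le(2+\sigma)^{C(k+1)}\|m(\nu)-m(\mu)\|,$$
*where $C$ depends only on $d$, $D$ and the law of $\xi$.*

**Deconvolved Regression.** Let
$$\widehat\nu\in\arg\min\{\|\widehat m-m(\nu)\|:\nu\text{ a law on }K^{\mathbb Z}\}. \tag{4}$$
This is a convex problem over a compact set. It is a version for trajectories of the denoised method of moments of Wu and Yang [13]. Minimizing $\mathcal R_{\widehat\nu}$ under norm or rank constraints gives noise-corrected versions of the estimators in [1].

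**Moment Matching in a Model.** Suppose each map $F$ in a class $\mathcal F$ comes with a stationary law $\mu_F$ on its orbits. We then let $\widehat F$ minimize
$$\|\widehat m-m(\mu_F)\|\quad\text{over }F\in\mathcal F, \tag{5}$$
up to an error $n^{-1/2}$.

## 5 Learning Bounds

Our first bound needs no stationarity, no mixing and no knowledge of the system.

**Theorem 3.** *Let $\Omega$ be expansive and $\ell\ge1$. There are $c,C$, depending only on $d,r,B,\theta,\ell$ and the law of $\xi$, such that for every $x\in\Omega$, $\sigma\ge0$ and $n\ge1$,*
$$\mathbb E\,W_\ell(\widehat\nu,\mu_n)\le C\,n^{-c/\log(2+\sigma)} .$$

*Proof.* By (4), $\|m(\widehat\nu)-m(\mu_n)\|\le2\|\widehat m-m(\mu_n)\|$. Theorem 2 and Proposition 1 give
$$\mathbb E\,W_\ell(\widehat\nu,\mu_n)\le Ce^{-ck}+(2+\sigma)^{C(k+1)}n^{-1/4}.$$
Take $k+1=\lfloor\log n/(8C\log(2+\sigma))\rfloor$. If this number is zero, use $W_\ell\le2$. ∎

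By (2), the Koopman risk is estimated at this rate, uniformly over norm balls. The map itself is recovered too. If $F:K\to K$ is $L$-Lipschitz and $\widetilde F$ minimizes $\int|x_1-\widetilde F(x_0)|^2d\widehat\nu$ over such maps, then
$$\frac1n\sum_{t=1}^n|\widetilde F(x_t)-F(x_t)|^2\le 8(1+L)\,W_1(\widehat\nu,\mu_n). \tag{6}$$

**Smooth Systems in Equilibrium.** Let $\mathcal F$ be a class of maps $K\to\mathbb R^d$ that is bounded in $C^{1,1}$. Suppose each $F$ has an expansive set $\Omega_F$ of orbits, with common constants, and a stationary law $\mu_F$ on $\Omega_F$. Let $\pi_F$ be the law of $x_0$, and let $\|\cdot\|_F$ be the norm of $L^2(\pi_F;\mathbb R^d)$. Fix $\tau\in[0,1]$. We assume the following, uniformly over $F,G\in\mathcal F$, with $\varepsilon=\|F-G\|_F$.

- **(A1) Shadowing.** There is a jointly stationary pair $(x,z)$ with $x\sim\mu_F$, $z\in\Omega_G$ and $\mathbb E|x_0-z_0|^2\le B^2\varepsilon^2$.
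- **(A2) Regularity.** We have $\|F-G\|_{\rm Lip}\le C'\varepsilon^{1-\tau}$. For each $\rho'>1$ and all $\psi$ that are 1-Lipschitz for $d_{\rho'}$, we have $|\int\psi\,d(\mu_F-\mu_G)|\le C'_{\rho'}\varepsilon^{1-\tau}$.
- **(A3) Mixing.** If $x\sim\mu_F$ and $\psi$ is 1-Lipschitz for $d_2$, then ${\rm Var}(\int\psi\,d\mu_n)\le C'/n$.

**Theorem 4.** *Assume (A1)–(A3), and let $x\sim\mu_F$ with $F\in\mathcal F$. The estimator (5) satisfies*
$$\big(\mathbb E\|\widehat F-F\|_F^2\big)^{1/2}\le C'\,n^{-1/(2+C\tau\log(2+\sigma))}.$$
*Here $C$ depends only on $d,r,B,\theta$, the $C^{1,1}$ bound and the law of $\xi$, and $C'$ does not depend on $n$ or $F$.*

The excess Koopman risk of $A_{\widehat F}$ in the sense of [1] is $\int\|\phi\circ\widehat F-\phi\circ F\|^2d\pi_F$, which is at most a constant times $\|\widehat F-F\|_F^2$. The classical models of chaos satisfy the assumptions.

**Corollary 1.** *Let $M$ be a closed connected smooth manifold embedded in the interior of $K$. Let $\mathcal F$ be a set of expanding maps or transitive Anosov diffeomorphisms of $M$, compact in $C^1$ and bounded in $C^{1,1}$. Let $\mu_F$ be the law of an orbit under the Sinai–Ruelle–Bowen measure.*

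*(i) There is $C$ such that, for all $s\ge2$, $R>0$ and $\sigma\ge0$, the estimator (5) over $\mathcal F_s=\{F\in\mathcal F:\|F\|_{C^s}\le R\}$ satisfies*
$$\sup_{F\in\mathcal F_s}\mathbb E\|\widehat F-F\|_\infty=O\big(n^{-s/(2s+C\log(2+\sigma))}\big).$$

*(ii) Suppose $\mathcal F=\{F_\vartheta\}$ is a smooth family of Anosov diffeomorphisms indexed by a compact convex subset of $\mathbb R^p$, with $\|F_\vartheta-F_{\vartheta'}\|_\infty\ge c|\vartheta-\vartheta'|$. Then $\vartheta$ is estimated at rate $n^{-1/2}$ for every $\sigma$.*

**Lower Bounds.** The infima below are over all estimators.

**Theorem 5.** *Let $\xi$ be standard Gaussian and $s\ge2$.*

*(i) For $d=2$ there is a $C^s$-bounded class satisfying (A1)–(A3) with $\tau=2/s$, whose constants $r,B,\theta$ and $C^{1,1}$ bound are absolute, such that for $\sigma\ge2$,*
$$\inf_{\widehat F}\sup_F\mathbb E\|\widehat F-F\|_F\ge c_s\,n^{-(s+1)/(2s+\log_5(\sigma^2/2))}.$$

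*(ii) Suppose $\mathcal F_s$ in Corollary 1 contains a $C^s$ ball, and fix $\ell$ and $\sigma>0$. If the data are $n$ independent noisy stationary trajectories of length $\ell$, then for large $n$,*
$$\inf_{\widehat F}\sup_{F\in\mathcal F_s}\mathbb E\|\widehat F-F\|_\infty\ge c\,(\log n)^{-s(d\ell+1)} .$$

These results have three consequences.

1. For large $\sigma$, the bound in (i) is at least of order $n^{-s/(2s+c\log\sigma)}$. Under (A1)–(A3), Theorem 4 is thus optimal up to the constant multiplying $\log\sigma$. The noise acts like an additional dimension of that size.
2. The exponent in Theorem 3 also has the right order in $\sigma$. Under (A3), a partition of unity of mesh $h$ gives $\mathbb EW_1(\mu_n,\mu_F)\le C(h+h^{-2d-1}n^{-1/2})$. A better order in Theorem 3 would then contradict (i), by (6) with $\mu_F$ in place of $\mu_n$.
3. Accuracy $\varepsilon$ needs polynomially many points in $1/\varepsilon$ from one trajectory, but $\exp(\varepsilon^{-c})$ independent pairs. A reduction to independent pairs, as used in [1] for exact states, cannot give our bounds.

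## 6 Conclusions

Uniformly hyperbolic systems and their Koopman operators can be learned at polynomial rates under measurement noise of any size, even when the states cannot be recovered. The information that makes this possible lies in windows of logarithmic length.

We assumed that the noise law is known, and we did not give a polynomial-time algorithm for (4) or (5). The lower bound in Theorem 5(i) uses maps of a Cantor set, so the exact exponent for the classes of Corollary 1 remains open. Flows and nonuniformly hyperbolic systems, such as those of Lorenz and Hénon, are not covered.

# Supplementary Material

Appendix A proves the polynomial expansion, and Appendix B the stability theorem. Appendix C proves the remaining upper bounds, and Appendix D the lower bounds.

## A Polynomial Expansions: Proof of Theorem 1

We first expand $f$ using a smooth partition of unity. We then rewrite the expansion until only polynomials of bounded degree remain. The rewriting is modelled on the contraction proof of the Weierstrass division theorem.

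**A first expansion.** Fix a finite smooth partition of unity $(\chi_a)_{a\in\mathcal A}$ on $K$, with $\chi_a\ge0$ and supports of diameter at most $r/4$. For a word $w\in\mathcal A^{[-m,m]}$ put
$$\chi_w(x)=\prod_{|j|\le m}\chi_{w_j}(x_j),\qquad\mathcal C_w=\{x:x_j\in{\rm supp}\,\chi_{w_j}\text{ for }|j|\le m\}.$$
If $\mathcal C_w$ meets $\Omega$, choose $z^w$ in the intersection and set $c_w=f(z^w)-f(z^{w'})$. Here $w'$ is $w$ without its two end letters, and the second term is omitted when $m=0$. For all other words set $c_w=0$. Then
$$f=\sum_{m\ge0}\ \sum_{w\in\mathcal A^{[-m,m]}}c_w\chi_w\quad\text{on }\Omega,\qquad|c_w|\le V_{m-1}(f). \tag{7}$$
Indeed, on $\Omega$ the $m$-th partial sum telescopes to $\sum_wf(z^w)\chi_w$, which is within $V_m(f)$ of $f$.

**Atoms.** Let $t_a$ be the tensor Bernstein polynomial of $\chi_a$, of a degree $D_0$ chosen below. Then $t_a\ge0$ and $\sum_at_a=1$. Moreover $\eta=\sum_a\|\chi_a-t_a\|_{\rm Lip}$ tends to zero as $D_0\to\infty$.

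An *atom of radius $k$* is an expression
$$\sum_{a_1,\dots,a_p\in\mathcal A}c(a_1,\dots,a_p)\prod_{i=1}^p\varphi^{(i)}_{a_i}(x_{j_i}),\qquad|c|\le1,\quad|j_i|\le k,$$
where each family $\varphi^{(i)}$ is either $\chi$ or $t$. The sites $j_i$ may repeat. Both families are partitions of unity, so an atom is bounded by one on $K^{\mathbb Z}$.

An atom with $p_\chi$ factors of type $\chi$ and $p_t$ factors of type $t$ has *weight* $\rho^{k+2p_\chi+p_t}$. The *cost* of a countable linear combination of atoms is the sum of their weights times the absolute values of their coefficients. The expansion (7) has cost at most $\rho^2[f]$.

**Substitution.** Select some factors of an atom that sit at one site $j$, and let $b$ collect the indices of the other factors. The atom has the form $\sum_bg_b(x_j)\Pi_b(x)$, where $\Pi_b$ is the product of the other factors.

Consider any expression of this form with $\|g_b\|_{\rm Lip}\le M$ for all $b$. Apply (7), shifted to site $j$, to each $g_b(x_j)$. The coefficients at level $m$ are bounded by $CM\theta^m$. Level $m$ therefore gives $CM\theta^m$ times one atom of radius $k+m$, in which $2m+1$ factors of type $\chi$ replace the selected factors.

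Let $\omega$ be the weight of the atom with the selected factors removed. On $\Omega$, the expression equals a combination of atoms of cost at most
$$CM\omega\sum_{m\ge0}\theta^m\rho^{5m+2}=C_1M\omega. \tag{8}$$
The sum converges because $\theta\rho^5=1/\rho$, and $C_1$ depends only on $B$ and $\theta$.

**Two rules.** Fix $\lambda\in(1/\rho,1)$.

*Rule 1.* If an atom has a factor of type $\chi$, write it as $\chi_a=t_a+(\chi_a-t_a)$. The first term gives an atom whose weight is smaller by the factor $1/\rho$. Apply (8) to the second term, with $M=\eta$. The cost is multiplied by at most $1/\rho+C_1\eta$. Choose $D_0$ so that this is at most $\lambda$.

*Rule 2.* If an atom has $N$ factors of type $t$ at one site, select them. Telescoping the product gives $\|g_b\|_{\rm Lip}\le1+NL$, where $L=\sum_a{\rm Lip}(t_a)$. By (8), the cost is multiplied by at most $C_1(1+NL)\rho^{-N}$. Choose $N$ so that this is at most $\lambda$.

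**Iteration.** Call an atom *final* if neither rule applies. A final atom of radius $k$ belongs to $\mathcal P_{k,D}$ with $D=ND_0$.

Start from (7). In each round, set aside the final atoms and apply one rule to each of the others. After $i$ rounds the atoms not yet set aside have cost at most $\lambda^i\rho^2[f]$, so their sum tends to zero uniformly. The atoms set aside have total cost at most $\rho^2[f]/(1-\lambda)$, and they sum to $f$ on $\Omega$. Let $P_k$ collect those of radius $k$. Each has weight at least $\rho^k$, so $\|\sum_k P_k\|_\rho\le C[f]$. ∎

## B Stability: Proof of Theorem 2

We construct equations that hold on $\Omega$, and whose approximate solutions lie near a larger expansive set. The moments then force $\nu$ to concentrate near that set, where Theorem 1 applies. Write ${\rm dist}_m(x)=\min_{z\in\Omega}|x-z|_m$. Vector-valued series are understood coordinatewise.

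**Lemma 1.** *For every $\delta>0$ there are $m$ and an $\mathbb R^d$-valued series $P$ such that $P(z)=z_0$ on $\Omega$ and*
$$|P(x)-P(x')|\le\delta\,d_\rho(x,x') \tag{9}$$
*whenever $x,x'$ lie in one box $\mathcal N(z)=\{x:|x-z|_m\le r/4\}$ with $z\in\Omega$. The integer $m$, the degree and $\|P\|_\rho$ are bounded in terms of $d,r,B,\theta,\delta$.*

*Proof.* In this proof $C$ does not depend on $m$. For every word $w\in\mathcal A^{[-m,m]}$, let $z^w\in\Omega$ be a point nearest to $\mathcal C_w$ for $|\cdot|_m$. Put $\psi=\sum_wz^w_0\chi_w$.

If $x\in\mathcal N(z)\cap\mathcal C_w$, then $|z^w-z|_m\le3r/4$, so $|z_0^w-z_0|\le B\theta^m$. Since $\psi-z_0=\sum_w(z^w_0-z_0)\chi_w$, both $\psi-z_0$ and each first partial derivative of $\psi$ are bounded by $C\theta^m$ on $\mathcal N(z)$. Replacing the $\chi_a$ by Bernstein polynomials, of a large degree depending on $m$, gives a polynomial $p$ with the same bounds and with $|p|\le1$.

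Let $f(z)=z_0-p(z)$ on $\Omega$. We claim that $V_l(f)\le C\theta^{\max(l,m)}$. Choose $m_0\ge0$ with $B\theta^{m_0}\le r/4$. For $l<m+m_0$ the claim follows from $|f|\le C\theta^m$. For larger $l$, the condition $|z-z'|_l\le r$ gives $|z_j-z_j'|\le B\theta^{l-|j|}$ for $|j|\le m$. Hence $z'\in\mathcal N(z)$ and
$$|f(z)-f(z')|\le B\theta^l+C\theta^m\sum_{|j|\le m}\theta^{l-|j|}\le C\theta^l.$$
This proves the claim, so $[f]\le C\rho^{-m}$.

Set $P=p+P_f$. The degree of $P_f$ does not depend on $m$. By (3) and the derivative bounds for $p$, (9) holds with $C\rho^{-m}$ in place of $\delta$. Take $m$ large. ∎

**Lemma 2.** *There are an expansive set $\widetilde\Omega\supset\Omega$, an integer $m$ and a vector-valued series $\Phi$ vanishing on $\Omega$ with the following property. For all $x\in K^{\mathbb Z}$ and $k\ge m$, some $z\in\widetilde\Omega$ satisfies*
$$|x-z|_k\le C\rho^{k/2}\max_{|i|\le2k}|\Phi(T^ix)|+C\rho^{-k/2}. \tag{10}$$
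*All constants, including the degree and norm of $\Phi$, depend only on $d,r,B,\theta$.*

*Proof.* Apply Lemma 1 with $\delta\sum_j\rho^{-|j|/2}\le r/128$.

*The equations.* Let $q$ be a Bernstein polynomial within $\eta$ of the Lipschitz function ${\rm dist}_{2m}$. It is 1-Lipschitz in each scalar variable. On $\Omega$ we have $V_l(q)\le\min(2\eta,C\theta^l)$, so $[q|_\Omega]\to0$ as $\eta\to0$. For small $\eta$, the series $U=q-P_{q|_\Omega}$ therefore satisfies
$$U=0\text{ on }\Omega,\qquad|U-{\rm dist}_{2m}|\le r/128\text{ on }K^{\mathbb Z}.$$
Put $\Phi(x)=(x_0-P(x),\,U(x))$.

*A comparison estimate.* Suppose that $|u_j|\le2$ for all $j$, and that $|u_i|\le e+\delta\sum_j\rho^{-|j|}|u_{i+j}|$ for $|i|\le l$. Then $S=\sup_j\rho^{-|j|/2}|u_j|$ satisfies $S\le\max(e+S/2,\,2\rho^{-l/2})$. Thus
$$\sup_j\rho^{-|j|/2}|u_j|\le2e+2\rho^{-l/2}. \tag{11}$$

*The set.* Let $R(x)_j$ be the coordinatewise projection of $P(T^jx)$ onto $K$, and define
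$$\widetilde\Omega=\{z:R(z)=z,\ {\rm dist}_m(T^jz)\le r/8\text{ for all }j\}.$$
This set is closed and shift invariant, and it contains $\Omega$. Suppose $z,z'\in\widetilde\Omega$ and $|z-z'|_l\le r/8$ with $l\ge m$. For $|i|\le l-m$, the sequences $T^iz$ and $T^iz'$ lie in a common box. By (9) and (11), $|z_0-z_0'|\le2\rho^{-(l-m)/2}$. So $\widetilde\Omega$ is expansive.

*Proof of (10).* If ${\rm dist}_{2m}(T^ix)>r/64$ for some $|i|\le2k$, then $|U(T^ix)|\ge r/128$, and (10) holds for any $z$.

Otherwise, choose $z^\pm\in\Omega$ within $r/64$ of $x$ on $[\pm2k-2m,\pm2k+2m]$. Let $x'$ equal $x$ on $[-2k,2k]$, equal $z^+$ to the right, and equal $z^-$ to the left. Then ${\rm dist}_m(T^jx')\le r/64$ for every $j$.

By (9), $\sup_j|R(x')_j-x'_j|\le r/32$, and $R$ is a $\frac12$-contraction on the supremum-norm ball of radius $r/16$ about $x'$. It has a fixed point $z$ in that ball, and $z\in\widetilde\Omega$. For $|i|\le2k-m$, the sequences $T^ix$ and $T^iz$ lie in a common box, so
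$$|x_i-z_i|\le|x_i-P(T^ix)|+\delta\,d_\rho(T^ix,T^iz).$$
Now (11) with $l=2k-m$ gives (10). ∎

*Proof of Theorem 2.* We may assume $k\ge\max(m,\ell)$. Let $|i|\le2k$. The square of each coordinate of $\Phi^{(k)}\circ T^i$ lies in $\mathcal P_{3k,D}$ for a fixed $D$. It is at most $C$ everywhere and at most $C\rho^{-2k}$ on $\Omega$. Writing $\Delta=\Delta_{3k,D}(\nu,\mu)$ and using (3), we get
$$\int\max_{|i|\le2k}|\Phi(T^ix)|\,d\nu\le C\sqrt k\,\big(\rho^{-k}+\Delta^{1/2}\big). \tag{12}$$

Let $g$ be a 1-Lipschitz function of $(x_0,\dots,x_\ell)$, normalized so that $|g|\le2$. Apply Theorem 1 on $\widetilde\Omega$, with the constants of that set, and let $Q$ be the $k$-th partial sum. After enlarging $D$, we have $Q\in\mathcal P_{k,D}$. By (3), $Q$ is bounded by $C$, is $C$-Lipschitz for $|\cdot|_k$, and is within $Ce^{-ck}$ of $g$ on $\widetilde\Omega$. By (10), for every $x\in K^{\mathbb Z}$,
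$$|g(x)-Q(x)|\le C\rho^{k/2}\max_{|i|\le2k}|\Phi(T^ix)|+Ce^{-ck}.$$
Integrate this against $\nu$ using (12), and against $\mu$ using $\Phi=0$ on $\Omega$. Finally, $|\int Q\,d(\nu-\mu)|\le C\Delta\le C\Delta^{1/2}$. Taking the supremum over $g$ proves the theorem. ∎

## C Learning Bounds

### C.1 Proof of Proposition 1

Put $v_\alpha=\prod_jv_{\alpha_j}$. Each summand of $\widehat m_\alpha$ is unbiased for the corresponding monomial and has second moment at most $v_\alpha$. Summands more than $2k$ apart are independent. The omitted terms cause a bias of at most $\min(1,2k/n)$. Hence
$$\mathbb E(\widehat m_\alpha-m_\alpha(\mu_n))^2\le(6k+1)v_\alpha/n.$$
Since $\sum_{a\in\mathbb N^d}2^{-(a_1+\dots+a_d)}=2^d$, we have $\sum_{k(\alpha)=k}w_\alpha v_\alpha\le8^{-k}$. The first claim follows from $\sum_k(6k+1)8^{-k}<3$.

On univariate polynomials of degree at most $D$, each coefficient is given by integration against a fixed signed measure on $[-1,1]$. Taking tensor products, the absolute coefficients of $Q\in\mathcal P_{k,D}$ sum to at most $C^{k+1}\|Q\|_\infty$. Also, $h_a$ is a polynomial in $(y,\sigma)$, so $v_a\le(2+\sigma)^C$ when all entries of $a$ are at most $D$. Thus $w_\alpha^{-1/2}\le(2+\sigma)^{C(k+1)}$ for every monomial of $\mathcal P_{k,D}$. This gives the second claim. ∎

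### C.2 Proof of Theorem 4

Fix $F,G\in\mathcal F$ with $\varepsilon=\|F-G\|_F>0$. We show that
$$\varepsilon^{1+C\tau\log(2+\sigma)}\le C'\|m(\mu_F)-m(\mu_G)\|. \tag{13}$$

Choose a polynomial $p$ with $\|G-p\|_{\rm Lip}\le\delta$. Its degree depends only on $d$, $\delta$ and the $C^{1,1}$ bound. Theorem 1 gives a series $P$ equal to $(G-p)(z_0)$ on $\Omega_G$, with $\|P\|_\rho\le C\delta$ and degree independent of $\delta$. The series
$$\Phi(x)=x_1-p(x_0)-P(x)$$
vanishes on $\Omega_G$. For the pair $(x,z)$ in (A1),
$$\Phi(x)-(F-G)(x_0)=\big[(G-p)(x_0)-(G-p)(z_0)\big]-\big[P(x)-P(z)\big].$$
By (3) and stationarity, the right side has $L^2$ norm at most $C\delta B\varepsilon$. Fix $\delta$ so that this is at most $\varepsilon/2$.

By Theorem 1 and (A2), there is a series $Q$ equal to $(F-G)(x_0)$ on $\Omega_F$, with $\|Q\|_\rho\le C'\varepsilon^{1-\tau}$. The series $\Psi=\langle\Phi,Q\rangle$ has bounded degree and satisfies
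$$\int\Psi\,d\mu_G=0,\qquad\int\Psi\,d\mu_F\ge\varepsilon^2/2,\qquad\|\Psi\|_\rho\le C'\varepsilon^{1-\tau}.$$
Its tail obeys $\|\Psi-\Psi^{(k)}\|_{\sqrt\rho}\le\rho^{-k/2}\|\Psi\|_\rho$. Apply Proposition 1 to $\Psi^{(k)}$, and apply (3) and (A2) to the tail. This gives
$$\frac{\varepsilon^2}2\le C'\varepsilon^{1-\tau}\Big[(2+\sigma)^{C(k+1)}\|m(\mu_F)-m(\mu_G)\|+\rho^{-k/2}\varepsilon^{1-\tau}\Big].$$
The second term contributes at most $\varepsilon^2/4$ for some $k\le C'+4\tau\log_+(1/\varepsilon)/\log\rho$. As $\varepsilon$ is bounded above, (13) follows.

The monomial indexed by $\alpha$ is $2^{k(\alpha)}|\alpha|$-Lipschitz for $d_2$. So (A3) gives
$$\mathbb E\|m(\mu_n)-m(\mu_F)\|^2\le\frac{C'}n\sum_\alpha w_\alpha4^{k(\alpha)}|\alpha|^2\le\frac{C'}n\sum_k2^{-k}(k+1)^2 .$$
With Proposition 1 and (5), this yields $\mathbb E\|m(\mu_{\widehat F})-m(\mu_F)\|^2\le C'/n$. Apply (13) with $G=\widehat F$, and then Jensen's inequality. ∎

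### C.3 Proof of Corollary 1

Extend maps from $M$ to $K$ using the normal projection and a fixed cutoff. We use the following standard facts of hyperbolic dynamics; see [16], [17, Ch. 7] and [18, Chs. 18–20]. Each $F_0\in\mathcal F$ has a $C^1$ neighbourhood in which they hold uniformly for $F,G\in\mathcal F$.

- **(a)** The sets $\Omega_F$ are expansive, and $\Omega_{F_0}$ is a mixing Smale space.
- **(b)** There are uniformly Hölder conjugacies $H_F:\Omega_{F_0}\to\Omega_F$ with $|(H_F\omega)_0-(H_G\omega)_0|\le C\|F-G\|_\infty$.
- **(c)** The law $\mu_F$ is the image under $H_F$ of the equilibrium state of $\varphi_F=-\log J^u_F\circ H_F$, where $J^u_F$ is the unstable Jacobian. These potentials are bounded in some $C^\beta$. Since the graph transform is a uniform contraction, $\|\varphi_F-\varphi_G\|_\infty\le C\|F-G\|_{C^1}$.
- **(d)** For each Hölder exponent, the equilibrium state, as a functional on Hölder functions, is analytic in the potential. It has the Gibbs property and exponential decay of correlations, uniformly over bounded sets of potentials.

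Finitely many such neighbourhoods cover $\mathcal F$. Fact (d) gives (A3). The Gibbs property also shows that $\pi_F$ gives mass at least $ct^{q_0}$ to each ball of radius $t\le1$ in $M$, where $q_0$ depends only on $\mathcal F$.

*Interpolation.* Let $F,G\in\mathcal F_s$ and $a=\|F-G\|_\infty$. Then $\|F-G\|_{C^1}\le C'a^{1-1/s}$, so $|F-G|\ge a/2$ on a ball of radius $a^{1/s}/C'$. Hence
$$a^{1+q_0/(2s)}\le C'\varepsilon. \tag{14}$$
The same argument with the $C^{1,1}$ bound gives an $\varepsilon_0$, depending only on $\mathcal F$, such that $\varepsilon<\varepsilon_0$ puts $F$ and $G$ in one neighbourhood. For $\varepsilon\ge\varepsilon_0$, (A1) and (A2) are trivial. Assume $\varepsilon<\varepsilon_0$.

*Condition (A1).* Let $x\sim\mu_F$, $z=H_GH_F^{-1}x$ and $u_j=\exp_{z_j}^{-1}(x_j)$. Then
$$u_{j+1}=DG(z_j)u_j+e_j,\qquad|e_j|\le C\big(|(F-G)(x_j)|+|u_j|^2\big).$$
The sequence $u$ is bounded. Summing its stable part over the past and its unstable part over the future gives $|u_0|\le C\sum_j\theta_1^{|j|}|e_j|$ for some $\theta_1<1$. By stationarity and (b), $\|u_0\|_{L^2}\le C\varepsilon+Ca\|u_0\|_{L^2}$. After decreasing $\varepsilon_0$, this is (A1), with a constant depending only on $\mathcal F$.

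*Condition (A2).* Let $\psi$ be 1-Lipschitz for $d_{\rho'}$. Up to an additive constant, $\psi\circ H_G$ is uniformly bounded in $C^{\beta'}$ for some small $\beta'\le\beta/s$. A closed ball of $C^\beta$ is convex and compact in $C^{\beta'}$, so by (d) the equilibrium state is a Lipschitz function on it. By (b), (c) and interpolation of Hölder norms,
$$\Big|\int\psi\,d(\mu_F-\mu_G)\Big|\le C'a+C'\|\varphi_F-\varphi_G\|_{C^{\beta'}}\le C'\|F-G\|_{C^1}^{1-1/s}. \tag{15}$$
With (14), this gives (A2) for $\tau=\min\{1,(2+q_0/2)/s\}$. Theorem 4 and (14) now prove (i).

For (ii), we have $\|F_\vartheta-F_{\vartheta'}\|_{C^3}\le C|\vartheta-\vartheta'|\le Ca$. The ball used for (14) then has a fixed radius, so $a\le C\varepsilon$. By [19], the map $F\mapsto\varphi_F$ is $C^1$ from $C^3$ diffeomorphisms into a Hölder space. The first inequality in (15) therefore gives (A2) with $\tau=0$, and Theorem 4 applies. ∎

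## D Lower Bounds: Proof of Theorem 5

### D.1 Dependence on the noise level

We hide a parity in the dynamics, a device used for hidden Markov models in [14].

*The class.* Let $(b_t)$ be i.i.d. uniform on $\{-1,0,1\}$, and let $u_t=\frac12\sum_{j\ge0}5^{-j}b_{t+j}$. The values of $u_0$ form a Cantor set. Its pieces with different $(b_0,\dots,b_k)$ are at least $5^{-k}/4$ apart. Thus $u_{t+1}=E(u_t)$ for a fixed smooth map $E$. For $k\ge1$ define
$$g_k(u_0)=5^{-ks}\,\mathbf 1\{b_0=0\}\,b_1\cdots b_k,$$
and extend it by smooth bumps at scale $5^{-k}$. The $g_k$ are bounded in $C^s$, their $C^2$ norms have an absolute bound, and $\|g_k\|_{\rm Lip}\le C5^{-k(s-1)}$.

The class consists of the maps $F_k^\pm(u,v)=(E(u),\pm g_k(u))$, with orbits $x_t=(u_t,\pm g_k(u_{t-1}))$. Two orbits within $1/8$ on $[-m,m]$ have the same digits there. So the orbit sets are expansive with $\theta=1/5$ and absolute constants.

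Coupling through the same digits gives (A1), and independence of the digits gives (A3). The $g_k$ are orthogonal, and
$$\mathbb E\,g_k(u_0)^2=\tfrac13(2/3)^k5^{-2ks}\ge5^{-2k(s+1)}. \tag{16}$$
For two distinct maps with smaller index $k$, we thus have $\varepsilon\ge5^{-k(s+1)}$ and $\|F-G\|_{\rm Lip}\le C\varepsilon^{1-2/s}$. The same coupling gives the rest of (A2).

*A more informative experiment.* We compare $F_k^+$ with $F_k^-$. Suppose the statistician sees the set $\{t:b_t=0\}$, the noisy second coordinates, and $\widetilde b_t=b_t+\sigma\zeta_t$ for all $t\in\mathbb Z$, with $\zeta_t$ independent standard Gaussians.

These data can simulate (1). Indeed, $\frac12\sum_j5^{-j}\widetilde b_{t+j}$ is $u_t$ plus stationary Gaussian noise whose spectral density is below that of white noise of variance $\sigma^2$. Adding independent Gaussian noise makes up the difference.

Condition on the zero set and on $\widetilde b$, whose joint law is the same for both maps. The nonzero digits are then independent signs with means $\tanh(\widetilde b_t/\sigma^2)$, and $\mathbb E\tanh^2(\widetilde b_t/\sigma^2)\le2/\sigma^2$. The times at which $g_k(u_{t-1})\ne0$ use disjoint blocks of digits. So the noisy second coordinates are conditionally independent.

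At such a time, let $\bar b$ be the product of the $k$ conditional means, and let $\gamma=5^{-ks}/\sigma$. The observation divided by $\sigma$ has density
$$e^{-\gamma^2/2}\big(\cosh\gamma y\pm\bar b\sinh\gamma y\big)$$
with respect to the standard Gaussian. Since $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$, the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ between these two laws is at most
$$2\bar b^2e^{-\gamma^2/2}\,\mathbb E[\gamma\zeta_0\sinh\gamma\zeta_0]=2\bar b^2\gamma^2 .$$
Summing over times and averaging, the total squared Hellinger distance is at most $2n\gamma^2(2/\sigma^2)^k$.

*Conclusion.* Take the least $k$ with $(5^{2s}\sigma^2/2)^k\ge8n$. The two laws of the data are then within $1/2$ in total variation. On $\{b_0=0\}$ the second coordinate of $x_0$ is zero, so the two invariant measures agree there. By (16), the two maps are at $L^2$ distance at least $2\cdot5^{-k(s+1)}$ on that set. Le Cam's two-point inequality gives risk at least $c\,5^{-k(s+1)}$, which proves (i). ∎

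### D.2 Independent snapshots

We use a counting argument in the style of [15]. Let $p=d\ell$, and let $\nu,\nu'$ be laws on $[-1,1]^p$ with moments $m_a,m_a'$. Write $|a|$ for the total degree. Expanding in Hermite polynomials and applying Cauchy–Schwarz, as in [13], gives
$$\|(\nu-\nu')*\mathcal N(0,\sigma^2I)\|_{L^1}^2\le\sum_{a\in\mathbb N^p}\frac{(m_a-m'_a)^2}{\sigma^{2|a|}a!}.$$
The terms with $|a|>J=\lceil\log n\rceil$ sum to at most $4\sum_{j>J}(p/\sigma^2)^j/j!=o(n^{-4})$. Suppose the moments of degree at most $J$ agree within $n^{-2}$. The right side is then $O(n^{-4})$, so the laws of $n$ independent noisy samples are $o(1)$ apart in total variation.

Boxes of side $n^{-2}$ divide the possible vectors of these moments into at most $\exp(C(\log n)^{p+1})$ classes. On the other hand, disjoint bumps of width of order $\varepsilon^{1/s}$ give $\exp(c\varepsilon^{-1/s})$ maps in $\mathcal F_s$ that are pairwise $\varepsilon$ apart in supremum norm. Take $\varepsilon=c'(\log n)^{-s(p+1)}$ with $c'$ small. Then two of these maps have laws of $\ell$ consecutive states in the same class. Le Cam's inequality proves (ii). ∎
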